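# Federated Learning With Edge Server Co-Training: An Instance-Wise Guarantee and Its Tightness for Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server that owns an auxiliary dataset can train the aggregated model after every round of federated averaging (FedAvg). Such co-training is usually justified by comparing convergence bounds, which does not show that a given run improves. We compare it directly with the FedAvg run that has the same devices, local epochs, mini-batches, and lost uploads. Let the local losses be convex and smooth with stable step sizes, let the global loss be $\mu$-strongly convex and $\beta$-smooth, and let the auxiliary gradient be within $\delta_s$ of the global one. The server takes $e_2$ steps of size $\eta\le1/(2\beta)$. Put $\theta=(1-\eta\mu)^{e_2}$, and let $\rho\le1$ be a Lipschitz constant of a FedAvg round. If FedAvg has round-averaged excess loss $E$, we prove that co-training has at most $\theta E+\frac{1-\theta}{1-\theta\rho^2}\frac{\delta_s^2}{2\mu}$, plus a correction proportional to $\eta\beta$. No bound on device heterogeneity is needed. Two-device examples approach this value on an explicit parameter range. Hence the validity threshold of an auxiliary dataset is $\delta_s^2=2\mu(1-\theta\rho^2)E$, up to a factor $1-O(\eta\beta)$. Without strong convexity, for nonnegative smooth convex class losses, we find the exact worst-case factor by which label-skewed auxiliary data can increase the cumulative loss.**

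***Index Terms*—Auxiliary dataset, collaborative training, federated learning, mobile edge computing, tight bounds.**

## I. Introduction

In federated learning (FL) at the network edge, end devices train a shared model on private data and an edge server averages the results [1]. The server often has data of its own. Xiang et al. [2] use such data in edge server collaborative training (ES co-training). After the devices have run $e_1$ epochs and their models have been averaged, the server runs $e_2$ epochs on an auxiliary dataset.

Since the auxiliary data need not follow the global distribution, the server must decide whether to use them. Lemma 5 of [2] accepts the dataset when its gradient divergence is below a fixed fraction of the device divergence $\delta$. Under that condition, one convergence bound is smaller than another. However, a smaller bound need not mean a better model, because FedAvg can be exact on devices with arbitrarily large $\delta$.

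We therefore ask a different question. *If co-training is added to a given FedAvg run, how much worse can that run become, and when must it improve?* Each server phase changes the starting point of all later local training, so the two runs separate and their drifts differ. Even for a perfect auxiliary dataset, it is not evident that co-training is harmless.

We answer the question for convex losses. The contributions are as follows.

1) For a strongly convex global loss, we bound the round-averaged excess loss of co-training by that of FedAvg on the same instance (Theorem 1). The bound holds on every sample path and contains no heterogeneity constant.
2) We show that the leading term of the bound is tight on an explicit range (Theorem 2). For small server step sizes, this gives an asymptotically necessary and sufficient validity condition (Corollary 1).
3) Without strong convexity, we show that an auxiliary loss equal to the global loss never increases the cumulative loss. For label-skewed auxiliary data, we determine the worst-case increase exactly (Theorem 3).

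Section II reviews related work, and Section III describes the model. Section IV presents the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Several studies use data held by the server. In [3], Zhao et al. share a small dataset with the devices to reduce weight divergence. In [4], Mai et al. analyze server learning after aggregation through a weighted sum of the two objectives. In [5], Augenstein et al. optimize mixtures of centralized and federated losses. In [6], Yang et al. use server data to compensate for incomplete participation. Other methods correct the auxiliary gradient and rely on Hessian similarity [7], [8]. The closest work is [2], whose scheme we study and whose analysis builds on [9].

FedAvg itself is well understood in the worst case [10], [11]. Its rounds have been studied as fixed-point iterations, whose limits generally differ from the optimum [12], [13].

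Our proofs borrow several ideas. Coupling two runs through nonexpansive gradient steps is the basis of the stability analysis of Hardt et al. [14]. Alternating a nonexpansive map with gradient steps is the hybrid steepest descent method of Yamada [15]. Friedlander and Schmidt [16] analyze gradient descent with errors, and obtain the error floor $\delta_s^2/(2\mu)$ that appears below. Potential-function proofs are surveyed in [17]. Imitating a rotation by many small projections is a known device, used for example by Kopecká and Paszkiewicz [18].

The FL results above bound each scheme separately over a class of problems. The bound of [16] relates the output of a server phase to its input, but that input is no longer a FedAvg iterate. To our knowledge, no earlier result bounds the loss of co-training by the loss that FedAvg actually attains on the same instance, or identifies the resulting threshold.

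## III. System Architecture and Preliminaries

### A. System Architecture

We consider one edge server and its devices. The global loss $F$ on $\mathbb R^d$ is the data-weighted average of the local losses $F_i$, and $F^*$ is its minimum. The auxiliary loss is $G$.

In round $r$, device $i$ maps the broadcast model $x$ to $\Phi_{i,r}(x)$ by local gradient steps. The server forms

$$T_r(x)=\sum_i\pi_{i,r}\Phi_{i,r}(x)+\Big(1-\sum_i\pi_{i,r}\Big)x,\qquad \pi_{i,r}\ge0,\quad\sum_i\pi_{i,r}\le1. \tag{1}$$

A device that is not selected, or whose upload is lost, has weight zero. As in [2], a server epoch is a step $x\mapsto x-\eta\nabla G(x)$. Let $S$ denote $e_2\ge1$ such epochs. Starting from a common model $u_0=w_0$, we compare

$$\text{FedAvg: }\ u_r=T_r(u_{r-1}),\qquad\quad\text{co-training: }\ v_r=T_r(w_{r-1}),\quad w_r=S(v_r). \tag{2}$$

Both runs use the same device selections, weights, mini-batches, and numbers of local epochs, which may change from round to round. If these are chosen adaptively during co-training, the baseline is FedAvg replaying the same choices. In particular, when [2] assigns $(1-\alpha)\hat e$ epochs to the devices, the baseline also uses $(1-\alpha)\hat e$.

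### B. Preliminaries

A function is $L$-smooth if its gradient is $L$-Lipschitz.

*Assumption 1:* Every local step is a gradient step on a convex $L$-smooth loss with step size at most $2/L$. The loss may be a mini-batch loss, and $L$ may depend on the step.

*Assumption 2:* $F$ is $\mu$-strongly convex and $\beta$-smooth, $\eta\beta\le1$, and $\eta\mu<1$.

*Assumption 3:* $\|\nabla G(x)-\nabla F(x)\|\le\delta_s$ at every point where the server takes a step.

*Definition 1 (Round Factor):* A number $\rho\in(0,1]$ is a round factor if every $T_r$ is $\rho$-Lipschitz.

*Lemma 1:* Under Assumption 1, $\rho=1$ is a round factor. Suppose further that the weights in (1) sum to one, and that each device takes $e_1$ steps of size $\eta_d<1/\mu$ on $\mu$-strongly convex, $(1/\eta_d)$-smooth losses. Then $\rho=(1-\eta_d\mu)^{e_1}$ is a round factor.

*Proof:* A single local step is nonexpansive in the first case and $(1-\eta_d\mu)$-Lipschitz in the second [19]. The claims follow by composition and averaging. □

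The round-averaged excess losses of the two runs are

$$E_R=\frac1R\sum_{r=1}^R\big(F(u_r)-F^*\big),\qquad E_R^{(s)}=\frac1R\sum_{r=1}^R\big(F(w_r)-F^*\big).$$

If a run converges, its average tends to the excess loss of its limit. We also write

$$\theta=(1-\eta\mu)^{e_2},\qquad A=\frac{1-\theta}{1-\theta\rho^2},\qquad\Delta_s=\frac{\delta_s^2}{2\mu},\qquad\omega=\frac{\eta(\beta-\mu)}{1-\eta\mu}. \tag{3}$$

Then $0<A\le1$ and $0\le\omega\le\eta\beta$. The quantity $\Delta_s$ is the worst-case excess loss of a model trained to stationarity on the auxiliary data alone.

## IV. Instance-Wise Analysis of Co-Training

### A. Comparison With FedAvg

We first compare the output of one server phase with an arbitrary reference model $u$.

*Lemma 2:* Let Assumptions 2 and 3 hold. Put $c=\rho^2A$, and suppose that $\omega(2-c)\le1$. There is a number $Z\in[0,1-\theta]$, depending only on $\eta\mu$, $e_2$, and $\rho$, such that for every $u$ and $w=S(v)$,

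$$\begin{aligned}F(w)-F^*\le{}&\big(\theta+\omega(2-c)Z\big)\big(F(u)-F^*\big)+\big(A+\omega(2-c)(1-c)Z\big)\Delta_s\\&+\frac{\mu\theta}{2(1-\theta)}\Big(\frac{\|v-u\|^2}{\rho^2}-\|w-u\|^2\Big).\end{aligned} \tag{4}$$

If $\rho=1$, then $c=1$ and $\theta+Z\le(1-\eta\mu)^{(e_2-1)/2}$.

*Proof:* See Appendix A. □

The distance terms in (4) cancel across rounds when the reference is the FedAvg iterate.

*Theorem 1:* Under Assumptions 1–3, for every $R\ge1$,

$$E_R^{(s)}\le\Big[(1-\omega)\theta+\omega(1-\eta\mu)^{(e_2-1)/2}\Big]E_R+\Delta_s. \tag{5}$$

If also $\eta\beta\le1/2$, then for every round factor $\rho$,

$$E_R^{(s)}\le\theta E_R+A\Delta_s+2\omega(1-\theta)(E_R+\Delta_s). \tag{6}$$

*Proof:* Apply (4) with $(u,v,w)=(u_r,v_r,w_r)$. By (2),

$$\|v_r-u_r\|\le\rho\|w_{r-1}-u_{r-1}\|.$$

Since $w_0=u_0$, the distance terms have a nonpositive sum over $r\le R$. Taking $\rho=1$ gives (5). If $\eta\beta\le1/2$, then $\omega(2-c)\le1$ for every $\rho$, and $Z\le1-\theta$ gives (6). □

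The bracket in (5) is at most one. Thus co-training never adds more than $\Delta_s$ to the average loss, however heterogeneous or unreliable the devices are. The auxiliary loss need not be convex.

Any guarantee on $E_R$ now transfers to $E_R^{(s)}$, and by convexity to the average of the co-trained models. Since the bounds hold on each sample path, they also hold in expectation under random participation and random loss of uploads.

### B. Tightness and the Validity Condition

The proof of Theorem 1 uses only the Lipschitz constant of a round. The next lemma shows that, on a pair of points, FedAvg can come arbitrarily close to any behavior this constant allows.

*Lemma 3:* Let $F$ be strongly convex and smooth on $\mathbb R^d$, where $d\ge2$. Let $0<\|v-u\|\le\rho\|w-u\|$ and $\varepsilon>0$. There are convex smooth losses $F_1,F_2$ and a weight $\pi\in(0,1)$ with $(1-\pi)F_1+\pi F_2=F$ and the following property. For every sufficiently small device step size, there is an $e_1$ for which the FedAvg round $T$, with full participation and $e_1$ full-gradient local steps, satisfies:

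1) $T$ has a Lipschitz constant smaller than $\rho$;
2) its fixed point is within $\varepsilon$ of $u$;
3) $\|T(w)-v\|\le\varepsilon$.

*Proof:* See Appendix B. □

Suppose in addition that $w=S(v)$ and that $S$ is $\theta'$-Lipschitz with $\theta'<1$. Then $S\circ T$ is a contraction that moves $w$ by at most $\theta'\varepsilon$. Hence FedAvg converges to a point within $\varepsilon$ of $u$, and co-training converges to a point within $\theta'\varepsilon/(1-\theta')$ of $w$.

*Theorem 2:* Fix $\mu>0$, $0<\eta<1/\mu$, $e_2\ge1$, $\rho\in(0,1]$, and $\delta_s>0$. Let $E\ge0$ satisfy

$$(1-\rho)\sqrt{\Delta_s}\le(1-\theta\rho^2)\sqrt E\le(1+\rho)\sqrt{\Delta_s}. \tag{7}$$

For every $\varepsilon>0$, there is a two-device instance in $\mathbb R^2$ that satisfies Assumptions 1–3 with $\beta=\mu$ and has round factor $\rho$, on which both runs converge and

$$\Big|\lim_R E_R-E\Big|\le\varepsilon,\qquad\Big|\lim_R E_R^{(s)}-(\theta E+A\Delta_s)\Big|\le\varepsilon.$$

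*Proof:* Let $F(x)=\frac\mu2\|x\|^2$ and $G(x)=\frac\mu2\|x-\xi\|^2$ with $\|\xi\|=\delta_s/\mu$. Then $S(x)=\theta x+(1-\theta)\xi$. Choose $u$ with $F(u)=E$ and

$$\|A\xi-(1-\theta)u\|=\rho A\|\xi\|. \tag{8}$$

Such a $u$ exists because (7) states the triangle inequalities for these three lengths. Put

$$v=u+\rho^2A\xi,\qquad w=\theta u+A\xi.$$

The identity $A=1-\theta+\theta\rho^2A$ gives $w=S(v)$, and (8) gives $\|v-u\|=\rho\|w-u\|>0$. Squaring (8) yields

$$2A\langle\xi,u\rangle=(1-\theta)\|u\|^2+\frac{A^2(1-\rho^2)}{1-\theta}\|\xi\|^2.$$

Substitution gives $\|w\|^2=\theta\|u\|^2+A\|\xi\|^2$, that is, $F(w)=\theta E+A\Delta_s$. Lemma 3 and the remark after it complete the proof. □

These instances have $\omega=0$, so they match (6). Their devices have unequal weights, run many local epochs, and may be much less smooth than $F$. The points $u,v,w$ depend on $\eta$ and $e_2$ only through $\theta$. Therefore, for fixed $\theta$ and sufficiently large $e_2$, the devices can use the same step size as the server, as they do in [2].

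*Corollary 1 (Validity Condition):*

1) Under Assumptions 1–3 with $\eta\beta\le1/2$, we have $E_R^{(s)}\le E_R$ whenever

$$\delta_s^2\le\frac{1-2\omega}{1+2\omega}\cdot2\mu(1-\theta\rho^2)E_R. \tag{9}$$

2) Let $E>0$ and $\delta_s^2>2\mu(1-\theta\rho^2)E$. There are instances satisfying Assumptions 1–3, with round factor $\rho$, on which the limiting excess loss of FedAvg is arbitrarily close to $E$ and that of co-training is strictly larger.

*Proof:* Put $H=1-\theta\rho^2\le1$. By (6),

$$E_R^{(s)}-E_R\le(1-\theta)\big[(1+2\omega)\Delta_s/H-(1-2\omega)E_R\big],$$

which proves the first part. For the second, note that $1-\rho<\sqrt H<1+\rho$. Hence (7) holds with $\Delta_s$ replaced by some $\Delta'\in(HE,\Delta_s]$ close to $HE$. Theorem 2 applies with the corresponding smaller divergence, and $\theta E+A\Delta'>E$. □

The relevant benchmark for $\delta_s$ is therefore the error that FedAvg actually makes. Moreover, the threshold increases with $e_2$, so using a dataset lightly does not make it safer in the sense of (9).

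In the second setting of Lemma 1 with $\eta_d=\eta$, we have

$$1-\theta\rho^2=1-(1-\eta\mu)^{2e_1+e_2}.$$

Condition (9) is then explicit in the division of epochs. We claim only sufficiency for this subclass, since the local losses in Theorem 2 need not be $\mu$-strongly convex.

### C. Convex Losses and Label Skew

We now drop Assumptions 2 and 3. Following the label model of [2], let

$$F=\sum_{j=1}^Cp_j\ell_j,\qquad G=\sum_{j=1}^Cp_j^{(s)}\ell_j, \tag{10}$$

where the class losses $\ell_j$ are nonnegative, convex, and $\beta$-smooth. Here $p$ is the global label distribution, with all $p_j>0$, and $p^{(s)}$ is the auxiliary one. Define

$$\kappa=\frac{\max_jp_j^{(s)}/p_j}{\min_jp_j^{(s)}/p_j}\in[1,\infty].$$

*Theorem 3:* Let Assumption 1 hold and let $\eta\le1/\beta$.

1) For every convex $\beta$-smooth $G$ and every $R$, we have $\sum_{r\le R}G(w_r)\le\sum_{r\le R}G(u_r)$. Moreover, the left side is nonincreasing in $e_2$.
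2) In model (10) with $\kappa<\infty$, we have $\sum_{r\le R}F(w_r)\le\kappa\sum_{r\le R}F(u_r)$.
3) Fix $p^{(s)}\ne p$, $\eta$, and $e_2$. Over all class losses as above, and all convex smooth local losses with weighted average $F$, no factor smaller than $\kappa$ is valid. If the auxiliary dataset misses a class, no finite factor is valid.

*Proof:* See Appendix C. □

When $G=F$, the first part says that every additional server epoch weakly improves the cumulative loss, on every instance and at every horizon.

## V. Illustrative Examples

The following examples are computed exactly.

### A. Device Divergence Does Not Determine Validity

Let $F_i(x)=\frac12\|x-\xi_i\|^2$, where the $\xi_i$ have weighted mean zero, and let all step sizes equal $\eta<1$. With full participation, $T(x)=\rho x$ for $\rho=(1-\eta)^{e_1}$. Thus FedAvg converges to the optimum, however large the $\xi_i$ are.

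With $G(x)=\frac12\|x-\xi\|^2$, co-training converges to $(1-\theta)\xi/(1-\theta\rho)$. It is strictly worse for every $\xi\ne0$, although $\delta_s/\delta$ can be arbitrarily small.

### B. A Dataset That Hurts With One Epoch and Helps With Two

Take $\mu=\rho=1$, $\eta=1/2$, and $e_2=1$ in Theorem 2, with $u=(2,0)$ and $\xi=(1/2,3/2)$. Then $w=(3/2,3/2)$. The limiting excess losses are as follows, up to an arbitrarily small error.

| Scheme | Excess loss |
|---|---|
| FedAvg | $2$ |
| Auxiliary data alone | $1.25$ |
| Co-training, $e_2=1$ | $2.25$ |
| Co-training, $e_2=2$ | at most $1.75$, by (5) |

With one server epoch, co-training is worse than both of its components.

### C. Individual Rounds Cannot Be Compared

Take two equally weighted devices with $F_1(x)=(x-1)^2$ and $F_2(x)=2x$. Let $G=F$, $e_1=2$, and $e_2=1$, and let all step sizes be $1/2$. Then $F(x)=(x^2+1)/2$, $T(x)=(x-1)/2$, and $S(x)=x/2$.

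Starting from $3$, FedAvg reaches the optimum $u_2=0$ on its way to $-1$, whereas $w_2=-1/8$. Hence the averages in Theorem 1 cannot be replaced by the losses of a single round.

## VI. Conclusion

We have compared ES co-training with the FedAvg run that it modifies. For convex smooth local losses and a strongly convex global loss, the excess loss of co-training is governed by $\theta E+A\Delta_s$. This gives the validity threshold $\delta_s^2=2\mu(1-\theta\rho^2)E$, up to a factor $1-O(\eta\beta)$. Without strong convexity, the exact worst-case cost of auxiliary label skew is the factor $\kappa$.

The exact threshold for $\omega>0$ remains open. The analysis also does not cover nonconvex local losses, server momentum, or uploads that arrive only in part.

## Appendix A: Proof of Lemma 2

Dividing $F$ and $G$ by $\mu$, we may assume that $\mu=1$ and that the step size is $q=\eta\mu\in(0,1)$. Write $f=F-F^*$. For $0\le j\le e_2$, define

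$$K_j=(1-q)^{-j},\qquad N_j=K_j-1+c,\qquad\alpha_j=\frac{K_j}{N_j},\qquad k_j=\alpha_j(K_j-1)=K_j-c\alpha_j.$$

Since $0<c\le1$, we have $0<N_j\le K_j$. Let $x_0=v,\dots,x_{e_2}=w$ be the server iterates, and define the potential

$$V_j=\tfrac12\alpha_j\|x_j-u\|^2+k_jf(x_j).$$

*Step 1: Coefficients.* Fix $j<e_2$. We omit the index $j$ and mark index $j+1$ by a superscript $+$. Put

$$h=K^+-K=qK^+,\qquad\tau=\frac1N-\frac1{N^+}=\frac h{NN^+},\qquad\lambda=c\tau,\qquad\nu=h-c^2\tau.$$

From $\alpha=1+(1-c)/N$ and the two expressions for $k$, we obtain

$$\alpha-\alpha^+=(1-c)\tau,\qquad k^+-k=\lambda+\nu,\qquad q\alpha^+=\tau N, \tag{11}$$

$$\nu-qk^+=c\tau(K-1),\qquad q(1-q)k^+=\tau N(K-1+q). \tag{12}$$

Let $b=(2-c)qk^+/K>0$. By (12), $K\ge1$, and $\omega(2-c)\le1$, we have $\nu\ge qk^+\ge\omega b$.

*Step 2: One epoch.* Put $\gamma=\nabla G(x)$, $g=\nabla F(x)$, $z=g-\gamma$, and $y=x-u$. Thus $x^+=x-q\gamma$ and $\frac12\|z\|^2\le\Delta_s$. Strong convexity gives

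$$f(x)\le f(u)+\langle g,y\rangle-\tfrac12\|y\|^2,\qquad f(x)\le\tfrac12\|g\|^2. \tag{13}$$

Since $\eta\beta=q+\omega(1-q)$, smoothness gives

$$f(x^+)-f(x)\le-q\langle g,\gamma\rangle+\tfrac12\big(q^2+\omega q(1-q)\big)\|\gamma\|^2. \tag{14}$$

Write

$$k^+f(x^+)-kf(x)=k^+\big(f(x^+)-f(x)\big)+(\lambda+\nu)f(x).$$

Bound the first term by (14). Bound the second by the two inequalities in (13), with the nonnegative weights $\lambda+\omega b$ and $\nu-\omega b$. This gives

$$V^+-V\le(\lambda+\omega b)f(u)+Q+\tfrac\omega2\Big[q(1-q)k^+\|\gamma\|^2-b\|g-y\|^2\Big], \tag{15}$$

where

$$Q=\tfrac12\alpha^+\|y-q\gamma\|^2-\tfrac12(\alpha+\lambda)\|y\|^2+k^+\Big(\tfrac12q^2\|\gamma\|^2-q\langle g,\gamma\rangle\Big)+\lambda\langle g,y\rangle+\tfrac12\nu\|g\|^2.$$

Substitute $g=\gamma+z$. By (11) and (12), the coefficients of $Q$ are as follows.

| Term | Coefficient |
|---|---|
| $\frac12\Vert y\Vert^2$ | $\alpha^+-\alpha-\lambda=-\tau$ |
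| $\langle\gamma,y\rangle$ | $\lambda-q\alpha^+=-\tau(K-1)$ |
| $\langle z,y\rangle$ | $\lambda=c\tau$ |
| $\langle\gamma,z\rangle$ | $\nu-qk^+=c\tau(K-1)$ |
| $\frac12\Vert\gamma\Vert^2$ | $(\nu-qk^+)+q^2\alpha^+-q(1-q)k^+=-\tau(K-1)^2$ |
| $\frac12\Vert z\Vert^2$ | $\nu=h-c^2\tau$ |

Therefore

$$Q=\tfrac12h\|z\|^2-\tfrac12\tau\|s\|^2,\qquad\text{where }s=y+(K-1)\gamma-cz. \tag{16}$$

*Step 3: The step-size correction.* We have $K\gamma=s+(g-y)-(1-c)z$. The Cauchy–Schwarz inequality gives

$$K^2\|\gamma\|^2\le\Big(\frac1\tau+\frac{2-c}b\Big)\Big(\tau\|s\|^2+b\|g-y\|^2+(1-c)b\|z\|^2\Big).$$

By (12) and $N\le K$,

$$q(1-q)k^+\Big(\frac1\tau+\frac{2-c}b\Big)=N(K-1+q)+(1-q)K\le K^2.$$

Hence the bracket in (15) is at most $\tau\|s\|^2+(1-c)b\|z\|^2$. Using (16) and $\omega\le1$, we conclude that

$$V^+-V\le(c\tau+\omega b)f(u)+\big(h+\omega(1-c)b\big)\Delta_s. \tag{17}$$

*Step 4: Summation.* The boundary values are

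$$N_0=c,\quad k_0=0,\quad\alpha_0=\frac1{\rho^2A},\qquad N_{e_2}=\frac A\theta,\quad\alpha_{e_2}=\frac1A,\quad k_{e_2}=\frac{1-\theta}{\theta A}.$$

Summing over the $e_2$ epochs gives

$$\sum c\tau=1-\theta\rho^2=\theta k_{e_2},\qquad\sum h=\frac{1-\theta}\theta=Ak_{e_2},\qquad\sum b=(2-c)Zk_{e_2},$$

where we define

$$Z=\frac1{k_{e_2}}\sum_{j=1}^{e_2}\frac{qk_j}{K_{j-1}}.$$

Sum (17), divide by $k_{e_2}$, and undo the normalization. The result is (4).

The ratio $k_j/K_j=(K_j-1)/(K_j-1+c)$ increases with $j$, so $k_j/k_{e_2}\le\theta K_j$. Thus

$$Z\le e_2q(1-q)^{e_2-1}\le q\sum_{j=0}^{e_2-1}(1-q)^j=1-\theta.$$

If $\rho=1$, then $A=c=1$ and $k_j=K_j-1$. Direct summation and the arithmetic–geometric mean inequality give

$$\theta+Z=\frac{e_2(1-q)^{e_2-1}}{\sum_{j=0}^{e_2-1}(1-q)^j}\le(1-q)^{(e_2-1)/2}.\qquad\square$$

## Appendix B: Proof of Lemma 3

The first device will turn $w$ around $u$ by a sequence of approximate projections. The second has a small weight and supplies the rest of $F$.

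*Step 1: Geometry.* Translate so that $u=0$. Put $D=\|w\|$ and $\rho_0=\|v\|/D\in(0,\rho]$. Choose orthonormal vectors $a_1,a_2$ and an angle $\varphi$, between $0$ and a straight angle, such that

$$w=D\,a(0),\qquad v=\rho_0D\,a(\varphi),\qquad\text{where }a(t)=a_1\cos t+a_2\sin t.$$

For $n\ge3$ and $0\le j\le n$, define

$$\varphi_j=\frac{j\varphi}n,\qquad g_j=a_1\sin\varphi_j-a_2\cos\varphi_j,\qquad x_j=D\cos^j(\varphi/n)\,a(\varphi_j).$$

Since $\langle g_j,a(t)\rangle=\sin(\varphi_j-t)$, we have

$$\langle g_j,x_{j-1}\rangle\ge0,\qquad x_j=x_{j-1}-\langle g_j,x_{j-1}\rangle g_j,\qquad\langle g_l,x_j\rangle\le0\quad(l\le j). \tag{18}$$

As $n\to\infty$, $\rho_0x_n\to v$. Fix $n$ with $\|\rho_0x_n-v\|\le\varepsilon/2$.

*Step 2: Losses.* Let $F$ be $\mu$-strongly convex and $\beta$-smooth. For a parameter $\zeta\in(0,1/2]$, put $\epsilon_j=\mu\zeta^{2j}$ and $\pi=\rho\zeta^2$, and define

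$$F_1(x)=\sum_{j=1}^n\frac{\epsilon_j}2\max\{\langle g_j,x\rangle,0\}^2+\frac{\epsilon_{n+1}}2\|x\|^2,\qquad F_2=\frac{F-(1-\pi)F_1}\pi.$$

The loss $F_1$ is $\epsilon_{n+1}$-strongly convex and $(\mu/2)$-smooth. Consequently, $\pi F_2$ is $(\mu/2)$-strongly convex and $\beta$-smooth. Every device step size $\eta_d\le\pi/\beta$ therefore satisfies Assumption 1.

For $j\le n$, let $M_j=\lceil1/(\zeta\eta_d\epsilon_j)\rceil$. Let $M_{n+1}$ be the least integer for which

$$\rho_1:=(1-\eta_d\epsilon_{n+1})^{M_{n+1}}\le(1-\zeta)\rho_0.$$

Since $\eta_d\epsilon_{n+1}\le\zeta$, we have $\rho_1\ge(1-\zeta)^2\rho_0$. Set $e_1=\sum_{j=1}^{n+1}M_j$, and let $\Phi_1,\Phi_2$ be the resulting local maps.

*Step 3: The first device.* We compare gradient descent on $F_1$, started at $w=x_0$, with a reference path. A gradient step is nonexpansive, so the final error is at most the sum of the one-step errors along the reference path.

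In stage $j\le n$, the reference path is

$$x_j+(1-\eta_d\epsilon_j)^t(x_{j-1}-x_j),\qquad0\le t\le M_j.$$

By (18), this is exact gradient descent on the $j$th term of $F_1$, and the earlier terms have zero gradient along it. The later terms have total gradient at most $2\zeta^2\epsilon_jD$ in norm. Since $M_j\eta_d\epsilon_j\le2/\zeta$, they contribute an error of at most $4\zeta D$. Replacing the endpoint by $x_j$ adds at most $\exp(-1/\zeta)D\le\zeta D$.

In stage $n+1$, the path $(1-\eta_d\epsilon_{n+1})^tx_n$ is exact gradient descent on $F_1$, again by (18). Hence

$$\|\Phi_1(w)-\rho_1x_n\|\le5n\zeta D. \tag{19}$$

Moreover, $\Phi_1(0)=0$, and strong convexity makes $\Phi_1$ a $\rho_1$-Lipschitz map.

*Step 4: The round.* The map $\Phi_2$ is nonexpansive and fixes the minimizer of $F_2$. Since $\pi\nabla F_2(0)=\nabla F(0)$, this minimizer has norm at most $2\|\nabla F(0)\|/\mu$. Thus $\Phi_2(0)$ and $\Phi_2(w)$ are bounded uniformly in $\zeta$ and $\eta_d$.

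The round $T=(1-\pi)\Phi_1+\pi\Phi_2$ has Lipschitz constant at most

$$\rho_1+\pi\le\rho(1-\zeta+\zeta^2)\le\rho(1-\zeta/2).$$

Since $\|T(0)\|=O(\zeta^2)$, its fixed point has norm $O(\zeta)$. By (19), $\|T(w)-\rho_0x_n\|=O(\zeta)$. The implied constants do not depend on $\eta_d$. Taking $\zeta$ small proves the lemma. □

## Appendix C: Proof of Theorem 3

*Part 1.* Let $x^+=x-\eta\nabla G(x)$. Smoothness gives $G(x^+)\le G(x)-\frac\eta2\|\nabla G(x)\|^2$. Together with convexity, this yields the standard inequality

$$2\eta\big(G(x^+)-G(u)\big)\le\|x-u\|^2-\|x^+-u\|^2.$$

Sum it over the server epochs of round $r$ with $u=u_r$. Since $G$ does not increase during these epochs and $T_r$ is nonexpansive,

$$2\eta e_2\big(G(w_r)-G(u_r)\big)\le\|w_{r-1}-u_{r-1}\|^2-\|w_r-u_r\|^2.$$

Summing over $r$ proves the first claim. The maps $S\circ T_r$ are also nonexpansive. Applying the same argument to them, with one further server epoch, proves monotonicity in $e_2$.

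*Part 2.* Nonnegativity of the class losses gives

$$\Big(\min_j\frac{p_j^{(s)}}{p_j}\Big)F\le G\le\Big(\max_j\frac{p_j^{(s)}}{p_j}\Big)F.$$

Combine this with Part 1.

*Part 3.* Number the classes so that $p_j^{(s)}/p_j$ is largest at $j=1$ and smallest at $j=2$. Choose $t>0$ with $p_2^{(s)}t<p_1^{(s)}$. For $0<\sigma<\min\{1,t\}$, let

$$\psi(y)=\int_0^y\min\{1,\max\{0,y'/\sigma\}\}\,dy'.$$

For a scale $s>0$ and $x=(x^1,x^2)\in\mathbb R^2$, define

$$\ell_j(x)=s\big(\psi(x^j)+\sigma\|x\|^2\big)\quad(j=1,2),\qquad\ell_j(x)=s\sigma\|x\|^2\quad(j>2).$$

Put $u=(1,0)$ and $w=(\sigma,t)$. As $\sigma\to0$,

$$\frac{F(w)}{F(u)}\to\frac{p_2t}{p_1},\qquad\frac1s\langle\nabla G(w),u-w\rangle\to p_1^{(s)}-p_2^{(s)}t>0.$$

Neither expression depends on $s$. Fix a small $\sigma$ for which the second is positive.

For small $s$, the class losses are $\beta$-smooth and strongly convex, and $S$ is an invertible contraction. Furthermore,

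$$v:=S^{-1}(w)=w+\eta e_2\nabla G(w)+O(s^2).$$

Hence $0<\|v-u\|<\|w-u\|$ for small $s$. Lemma 3 with $\rho=1$, and the remark after it, give two devices for which the limits of FedAvg and co-training are arbitrarily close to $u$ and $w$.

The ratio of cumulative losses tends to the ratio of the limiting losses, which can thus be made arbitrarily close to $p_2t/p_1$. Letting $t$ increase to $p_1^{(s)}/p_2^{(s)}$, or to infinity if $p_2^{(s)}=0$, gives $\kappa$. □
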